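\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{A Short Convergence Proof for Gradient-Free Mirror Descent on Stochastic Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Gradient-Free Saddle-Point Mirror Descent}
\institute{}
\maketitle

\begin{abstract}
Beznosikov, Sadiev and Gasnikov (2020) bounded the expected duality gap of mirror descent driven by two inexact function values per step. Their proof uses a second, auxiliary run of mirror descent and concentration of measure on the sphere. We prove their theorem, with the same step size and constants and in every $\ell_p$ set-up with $1\le p\le2$, without either tool. In place of the auxiliary run we condition the best response on the past, after which the error telescopes. In place of concentration we integrate along half a great circle. The proof is self-contained.
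\end{abstract}

\section{Introduction}

Suppose that the non-smooth convex-concave problem
\begin{equation}\label{problem}
\min_{x\in\X}\max_{y\in\Y}\varphi(x,y)
\end{equation}
must be solved from function values that carry both random noise and a bounded deterministic error. The method {\tt zoSPA} of Beznosikov, Sadiev and Gasnikov \cite{BSG} feeds a symmetric finite difference along a random direction into mirror descent. Their main result \cite[Theorem~1]{BSG} bounds the expected duality gap of the averaged iterate. Its proof has to overcome two difficulties.

The first is that the gap is a maximum, and the maximizer depends on all the samples. The noise therefore does not vanish in expectation when it is paired with this point. The usual remedy is the ``ghost iterate'' of Nemirovski, Juditsky, Lan and Shapiro \cite{NJLS}, a second mirror descent driven by the noise alone. This is Lemma~4 of \cite{BSG}, and it remains in use in recent work \cite{NO,HGMR}. The later analysis of the same method by Dvinskikh et al.\ \cite{DTTG} is carried out for a weaker criterion, the gap against a fixed saddle point; for the full gap it refers back to this device.

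The second is the second moment of the finite difference, for which the pointwise Lipschitz bound is too large by a factor of the dimension. Following Shamir \cite{Shamir}, the proof in \cite{BSG} recovers this factor from a fourth-moment estimate that rests on concentration of measure. For the Euclidean norm, Akhavan et al.\ \cite{ACPT} use the Poincar\'e inequality on the sphere instead; see also \cite{Dorn} for a recent explicit Euclidean bound.

\subsection{Our contributions}

We prove the theorem of \cite{BSG} in full and settle each difficulty by a short direct computation.

For the first, let $u$ be the random maximizer and $u_k$ its conditional expectation after $k$ steps. The dependence of $u$ on the $k$-th gradient estimate $g_k$ costs exactly $\EE\la g_k,u_k-u_{k-1}\ra$, and the squared increments of $u_k$ are paid for by the increments of the prox-function. This removes the auxiliary algorithm, its step parameter, the splitting of the noise and the separate variance estimate. It also lowers the leading constant.

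For the second, the two query points are antipodal on a sphere. We join them by a random half circle and apply the fundamental theorem of calculus. No concentration or Poincar\'e inequality is needed.

Both computations adapt classical ideas. The first is the duality between martingale type and cotype from Pisier's work on uniformly convex spaces \cite{Pisier75}; see \cite{SST,RS} for links between such inequalities and mirror descent. The second is a spherical form of the Maurey--Pisier rotation argument \cite{Pisier86,BV}. What we add is their use in this problem, which we have not seen before. The smoothing identity \cite{NY,FKM}, the one-step inequality of mirror descent \cite{NY,BT} and the passage through fourth moments \cite{Shamir} are standard and also appear in \cite{BSG}. We include their proofs.

\section{Notation and Definitions}

The sets $\X\subset\R^{n_x}$ and $\Y\subset\R^{n_y}$ are convex and compact. We write $\Z=\X\times\Y$, $z=(x,y)$ and $n=n_x+n_y\ge2$. Fix $p\in[1,2]$ and let $1/p+1/q=1$.

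\begin{definition}[Proximal set-up]
A prox-function is a continuously differentiable $d:\Z\to\R$ whose Bregman divergence satisfies
\[
V_z(w):=d(w)-d(z)-\la\nabla d(z),w-z\ra\ \ge\ \tfrac12\|w-z\|_p^2,\qquad z,w\in\Z.
\]
The diameter of $\Z$ is $\Omega=\max_{z,w\in\Z}\sqrt{2V_z(w)}$.
\end{definition}

Thus $\|w-z\|_p\le\Omega$ on $\Z$. By the inequalities of H\"older and Young,
\begin{equation}\label{young}
|\la s,w-z\ra|\le\tfrac12\|s\|_q^2+V_z(w),\qquad s\in\R^n,\quad z,w\in\Z.
\end{equation}

\begin{definition}[Random direction]
The vector $\be=(\be_x,\be_y)$ is uniform on the Euclidean unit sphere of $\R^n$, and $a_q$ is any positive number with $\EE\|\be\|_q^4\le a_q^4$.
\end{definition}

One can take $a_2=1$. For $n\ge3$, the value used in \cite{BSG} is
\begin{equation}\label{aq}
a_q^2=\min\{2q-1,\,32\log n-8\}\,n^{2/q-1}.
\end{equation}
Appendix~\ref{facts} checks that this value is admissible.

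\section{Main Result}

\subsection{Problem and algorithm}

Fix $\tau>0$, and let $\Z_\tau$ be the set of points within Euclidean distance $\tau$ of $\Z$. All queries fall in $\Z_\tau$, where the oracle returns the measurable function $\tilde\varphi(z,\xi)=\varphi(z,\xi)+\delta(z)$. We assume that, on $\Z_\tau$:
\begin{itemize}
\item[(A1)] $\varphi(z)=\EE\,\varphi(z,\xi)$ is convex in $x$ and concave in $y$;
\item[(A2)] $\varphi(\cdot,\xi)$ is $M(\xi)$-Lipschitz for $\|\cdot\|_2$, and $\EE M^2(\xi)=M^2$;
\item[(A3)] $|\delta(z)|\le\Delta$.
\end{itemize}
These are the hypotheses of \cite{BSG} with their domain made explicit (see Remark~\ref{domain}). Composing with the Euclidean projection onto $\Z_\tau$ extends each $\varphi(\cdot,\xi)$ to $\R^n$ with the same Lipschitz constant. Then $\varphi$ is $M$-Lipschitz on $\R^n$.

With $\xi$ and $\be$ independent, the gradient estimate and its mean are
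\[
g(z,\xi,\be)=\frac{n}{2\tau}\bigl(\tilde\varphi(z+\tau\be,\xi)-\tilde\varphi(z-\tau\be,\xi)\bigr)\begin{pmatrix}\be_x\\-\be_y\end{pmatrix},
\qquad \bar g(z)=\EE\,g(z,\xi,\be).
\]

\begin{algorithm}[H]
\caption{{\tt zoSPA} \cite{BSG} with constant step $\gamma$}\label{alg}
\begin{algorithmic}
\State $z_1=\argmin_{z\in\Z}d(z)$
\For{$k=1,\dots,N$}
\State Draw a fresh independent pair $(\xi_k,\be_k)$ and put $g_k=g(z_k,\xi_k,\be_k)$
\State $z_{k+1}=\argmin_{w\in\Z}\{V_{z_k}(w)+\gamma\la g_k,w\ra\}$
\EndFor
\State \Return $\bar z_N=(\bar x_N,\bar y_N)=\frac1N\sum_{k=1}^Nz_k$
\end{algorithmic}
\end{algorithm}

The output is judged by its duality gap
\[
\varepsilon_{sad}(\bar z_N)=\max_{y'\in\Y}\varphi(\bar x_N,y')-\min_{x'\in\X}\varphi(x',\bar y_N).
\]

\subsection{Convergence analysis}

We need one fact about the size of $g$ and one about its mean.

\begin{lemma}\label{size}
For every $z\in\Z$,
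\[
\sqrt{\EE\|g(z,\xi,\be)\|_q^2}\ \le\ G:=\Bigl(\sqrt{5n}\,M+\frac{n\Delta}{\tau}\Bigr)a_q .
\]
\end{lemma}

\begin{proof}
Let $f:\R^n\to\R$ be smooth and $L$-Lipschitz for $\|\cdot\|_2$. Let $\be,\bv$ be the first two columns of a uniformly random orthogonal matrix. The half circle $\be(t)=\be\cos t+\bv\sin t$, $0\le t\le\pi$, joins $\be$ to $-\be$. By rotation invariance, $(\be(t),\be'(t))$ has the law of $(\be,\bv)$ for each $t$. Jensen's inequality gives
\begin{align}
\EE\bigl(f(\be)-f(-\be)\bigr)^4
&=\EE\Bigl(\int_0^\pi\la\nabla f(\be(t)),\be'(t)\ra\,dt\Bigr)^4\nonumber\\
&\le\pi^4\,\EE\la\nabla f(\be),\bv\ra^4
\le\frac{3\pi^4L^4}{n^2-1}\le\Bigl(\frac{20L^2}{n}\Bigr)^2.\label{circle}
\end{align}
Here we used that, given $\be$, the vector $\bv$ is uniform on the unit sphere of $\be^\perp$, where a coordinate has fourth moment $3/(n^2-1)$; see \eqref{moments}. The last inequality holds because $n^2-1\ge3n^2/4$ and $\pi^2<10$. By mollification, the resulting bound holds for every $L$-Lipschitz $f$.

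For fixed $\xi$ take $f(w)=\frac{n}{2\tau}\varphi(z+\tau w,\xi)$, so that $L=nM(\xi)/2$ and
\[
\|g(z,\xi,\be)\|_q\le|f(\be)-f(-\be)|\,\|\be\|_q+\frac{n\Delta}{\tau}\|\be\|_q .
\]
By Cauchy--Schwarz and \eqref{circle}, the mean square of the first term over $\be$ is at most $5nM^2(\xi)a_q^2$. Average over $\xi$ and apply the triangle inequality in $L^2$. \qed
\end{proof}

\begin{lemma}\label{mean}
For all $z=(x,y)$ and $u=(x',y')$ in $\Z$,
\[
\varphi(x,y')-\varphi(x',y)\le\la\bar g(z),z-u\ra+\beta,
\qquad \beta:=\frac{\Delta\Omega na_q}{\tau}+2\tau M.
\]
\end{lemma}

\begin{proof}
Let $\hat\varphi(z)$ be the average of $\varphi$ over the Euclidean ball of radius $\tau$ around $z$. It is convex-concave on $\Z$, and $|\hat\varphi-\varphi|\le\tau M$. The ratio of the ball's surface area to its volume is $n/\tau$, so the divergence theorem and the symmetry of $\be$ give
\[
\nabla\hat\varphi(z)=\frac n\tau\,\EE[\varphi(z+\tau\be)\be]
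=\frac{n}{2\tau}\,\EE\bigl[(\varphi(z+\tau\be)-\varphi(z-\tau\be))\be\bigr].
\]
(For non-smooth $\varphi$, mollify: both $\hat\varphi$ and the right side converge uniformly.) Hence $F(z):=(\nabla_x\hat\varphi(z),-\nabla_y\hat\varphi(z))$ differs from $\bar g(z)$ only through $\delta$, and $\|F(z)-\bar g(z)\|_q\le n\Delta a_q/\tau$. By convexity in $x$ and concavity in $y$,
\[
\hat\varphi(x,y')-\hat\varphi(x',y)\le\la F(z),z-u\ra\le\la\bar g(z),z-u\ra+\frac{n\Delta a_q}{\tau}\,\Omega .
\]
Replacing $\hat\varphi$ by $\varphi$ on the left costs at most $2\tau M$. \qed
\end{proof}

Inequality \eqref{source} below is Theorem~1 of \cite{BSG}.

\begin{theorem}\label{main}
Under {\rm(A1)--(A3)}, Algorithm~\ref{alg} with any step $\gamma>0$ satisfies
\begin{equation}\label{general}
\EE\,\varepsilon_{sad}(\bar z_N)\le\frac{\Omega^2}{\gamma N}+\gamma G^2+\beta .
\end{equation}
In particular, let $M_{all}^2=2\bigl(cnM^2+n^2\Delta^2/\tau^2\bigr)a_q^2$ with any $c\ge5/3$, and let $\gamma=\Omega/(M_{all}\sqrt N)$. Then
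\begin{equation}\label{source}
\EE\,\varepsilon_{sad}(\bar z_N)\le\frac{3M_{all}\Omega}{\sqrt N}+\frac{\Delta\Omega na_q}{\tau}+2\tau M .
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1: the best response.} By Jensen's inequality and Lemma~\ref{mean},
\begin{equation}\label{gap}
\varepsilon_{sad}(\bar z_N)\le\frac1N\sum_{k=1}^N\la\bar g(z_k),z_k-u\ra+\beta ,
\end{equation}
where the random point $u\in\Z$ maximizes the right side.\footnote{For measurability, take the maximizer of least Euclidean norm. It is the limit, as $j\to\infty$, of the Euclidean projections of $-j\sum_k\bar g(z_k)$ onto $\Z$.}

\medskip\noindent
\textbf{Step 2: conditioning on the past.} Let $\F_k$ be generated by the first $k$ pairs $(\xi_j,\be_j)$, with $\F_0$ trivial, and put
\[
u_k=\EE[u\mid\F_k],\qquad k=0,\dots,N.
\]
These points lie in $\Z$ by convexity, with $u_0=\EE u$ and $u_N=u$. The iterate $z_k$ is $\F_{k-1}$-measurable, $g_k$ is $\F_k$-measurable, and $\EE[g_k\mid\F_{k-1}]=\bar g(z_k)$. Also $\EE\|g_k\|_q^2\le G^2$ by Lemma~\ref{size}. Three uses of the tower property give
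\begin{align}
\EE\la\bar g(z_k),z_k-u\ra
&=\EE\la\bar g(z_k),z_k-u_{k-1}\ra=\EE\la g_k,z_k-u_{k-1}\ra\nonumber\\
&=\EE\la g_k,z_k-u\ra+\EE\la g_k,u_k-u_{k-1}\ra .\label{split}
\end{align}

\noindent
\textbf{Step 3: both terms telescope.} The optimality condition for $z_{k+1}$ holds against all points of $\Z$ at once, so it applies to the random point $u$:
\begin{align*}
\gamma\la g_k,z_{k+1}-u\ra&\le\la\nabla d(z_{k+1})-\nabla d(z_k),u-z_{k+1}\ra\\
&=V_{z_k}(u)-V_{z_{k+1}}(u)-V_{z_k}(z_{k+1}).
\end{align*}
Apply \eqref{young} with $s=\gamma g_k$ to the pairs $(z_k,z_{k+1})$ and $(u_{k-1},u_k)$. This yields
\begin{align*}
\gamma\la g_k,z_k-u\ra&\le\tfrac12\gamma^2\|g_k\|_q^2+V_{z_k}(u)-V_{z_{k+1}}(u),\\
\gamma\la g_k,u_k-u_{k-1}\ra&\le\tfrac12\gamma^2\|g_k\|_q^2+V_{u_{k-1}}(u_k).
\end{align*}
Since $(u_k)$ is a martingale, the linear term in $V_{u_{k-1}}(u_k)$ has mean zero, as does the one in $V_{u_0}(u)$. Therefore
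\[
\sum_{k=1}^N\EE\,V_{u_{k-1}}(u_k)=\sum_{k=1}^N\EE\bigl[d(u_k)-d(u_{k-1})\bigr]=\EE\,V_{u_0}(u).
\]
Summing \eqref{split} over $k$, we obtain
\[
\gamma\sum_{k=1}^N\EE\la\bar g(z_k),z_k-u\ra
\le N\gamma^2G^2+\EE\,V_{z_1}(u)+\EE\,V_{u_0}(u)\le N\gamma^2G^2+\Omega^2 .
\]
Together with \eqref{gap}, this proves \eqref{general}. Finally, Cauchy--Schwarz gives
\[
G^2\le\Bigl(\frac{5}{2c}+\frac12\Bigr)M_{all}^2\le2M_{all}^2 ,
\]
and substituting $\gamma=\Omega/(M_{all}\sqrt N)$ into \eqref{general} gives \eqref{source}. \qed
\end{proof}

\begin{remark}[The constant $c$]
In \cite{BSG}, $c$ is a universal constant such that $\sqrt{\EE(f(\be)-\EE f(\be))^4}\le cL^2/n$ for all $n$ and all $L$-Lipschitz $f$, and it is noted there that $c\le3$ is possible. A coordinate function with $n\to\infty$ forces $c\ge\sqrt3>5/3$. So Theorem~\ref{main} covers every value that $c$ can take there. For $c=3$, our proof gives $7/3$ in place of the factor $3$ in \eqref{source}.
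\end{remark}

\begin{remark}[The domain]\label{domain}
The hypotheses in \cite{BSG} are written on $\Z$, with the function defined on a neighbourhood, and Lemmas 1--3 of that paper use them on $\Z_\tau$. They must be read in this way. Indeed, take $\Z=[0,1]^2$, $d(z)=\|z\|_2^2/2$ and the noiseless function $\varphi(x,y)=-|x|$, which is linear on $\Z$ and $1$-Lipschitz everywhere. Then $g$ vanishes at $z_1=0$, so the gap equals $1$ for all $N$ and $\tau$.
\end{remark}

The complexity estimate of \cite{BSG} follows.

\begin{corollary}
Let $\varepsilon>0$, $\tau=\varepsilon/(8M)$ and $\Delta\le\varepsilon^2/(32M\Omega na_q)$. With the step used in \eqref{source}, we have $\EE\,\varepsilon_{sad}(\bar z_N)\le\varepsilon$ whenever
\[
N\ge72c\,na_q^2\,\frac{M^2\Omega^2}{\varepsilon^2}+5 .
\]
The factor $na_q^2$ can be taken to be $n$ for $p=2$ and $\mathcal O(\log n)$ for $p=1$.
\end{corollary}

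\begin{proof}
We have $n\Delta a_q/\tau\le\varepsilon/(4\Omega)$. Hence the last two terms of \eqref{source} sum to at most $\varepsilon/2$, and $M_{all}^2\le2cna_q^2M^2+\varepsilon^2/(8\Omega^2)$. It follows that $N\ge36M_{all}^2\Omega^2/\varepsilon^2$, so the first term is at most $\varepsilon/2$ as well. \qed
\end{proof}

\section{Possible generalizations}

Steps 2 and 3 use only the conditional mean and the second moment of $g_k$. They apply unchanged to mirror descent with any stochastic oracle and any pair of dual norms.

Since Lemma~\ref{mean} concerns deterministic $z$ and $u$, any improvement of $\beta$ passes directly to the full gap. For example, as in \cite{DTTG}, the contribution of $\delta$ in that lemma is at most
\[
\frac{n\Delta}{\tau}\,\EE\bigl|\la(\be_x,-\be_y),z-u\ra\bigr|
\le\frac{n\Delta}{\tau}\cdot\frac{\|z-u\|_2}{\sqrt n}\le\frac{\Delta\Omega\sqrt n}{\tau}.
\]
So $na_q$ may be replaced by $\sqrt n\le na_q$ in the middle term of \eqref{source}.

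\appendix

\section{General facts}\label{facts}

Write a standard Gaussian vector in $\R^m$, $m\ge1$, as $R\theta$, where $\theta$ is uniform on the unit sphere and independent of the length $R$. For even $r$, dividing the $r$-th moment of a Gaussian coordinate by $\EE R^r$ gives the familiar formula
\begin{equation}\label{moments}
\EE\,\theta_1^r=\frac{1\cdot3\cdots(r-1)}{m(m+2)\cdots(m+r-2)}\le\Bigl(\frac{r-1}{m}\Bigr)^{r/2}.
\end{equation}
Lemma~\ref{size} uses the equality with $r=4$ and $m=n-1$. The inequality justifies the value of $a_q$ that \cite{BSG} quotes from earlier work.

\begin{lemma}
For $n\ge3$ and $2\le q\le\infty$, the number \eqref{aq} satisfies $\EE\|\be\|_q^4\le a_q^4$.
\end{lemma}

\begin{proof}
For even $r\ge4$, Jensen's inequality and \eqref{moments} give
\[
\EE\|\be\|_r^4\le(n\,\EE\,\be_1^r)^{4/r}\le(r-1)^2n^{4/r-2}.
\]
Since $\|\be\|_q\le n^{\max\{1/q-1/r,\,0\}}\|\be\|_r$, it follows that
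\[
\sqrt{\EE\|\be\|_q^4}\le(r-1)\,n^{2/\min\{q,r\}-1}.
\]
For finite $q$, the choice $r=2\lfloor q\rfloor\ge q$ bounds the right side by $(2q-1)n^{2/q-1}$. For any $q$, the choice $r=2\lceil\log n\rceil\ge4$ has $n^{2/r}<3$ and bounds it by $3(2\log n+1)n^{2/q-1}\le(32\log n-8)n^{2/q-1}$. \qed
\end{proof}

\end{document}
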